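# A Fast Parallel Algorithm for Learning Noisy Linear Threshold Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the work of learning a linear threshold function must be done sequentially. For examples in $\mathbf R^n$ with margin $\gamma$, greedy methods take a number of rounds polynomial in $1/\gamma$, and interior point methods take about $\sqrt n\log(1/\gamma)$. Long and Servedio asked whether a parallel learner can run in polylogarithmic time.

We show that it can, given quasi-polynomially many processors. For any fixed accuracy, the parallel time is nearly linear in $\log(1/\gamma)$ and polylogarithmic in $n$. With polynomially many processors, the exponent of $n$ or of $1/\gamma$ can be made an arbitrarily small constant. These bounds hold for every distribution with margin $\gamma$, and in the presence of random classification noise or Massart noise.

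The main tool is a form of outlier removal that uses the labels. In few rounds, it either finds a weak hypothesis or removes a little weight so that the labels are nearly uncorrelated with every product of two low-degree polynomials. Applied to two consecutive powers of the unknown linear function, the second outcome shows that the removed points carried half of one of its moments. This cannot happen many times.

## 1 Introduction

Learning a linear threshold function is a basic task for which polynomial-time algorithms have long been known. All of them involve a long chain of dependent steps. The Perceptron Algorithm makes up to $1/\gamma^2$ updates, where $\gamma$ is the margin, or separation parameter. Interior point methods are much less sensitive to the margin, but take $\tilde O(\sqrt n\log(1/\gamma))$ iterations [LS14].

Blum, Frieze, Kannan and Vempala [BFKV98] showed that a greedy method can be freed from its polynomial dependence on $1/\gamma$ by removing outliers and changing coordinates. Their algorithm also tolerates random classification noise, and it was later extended to Massart noise [DGT19]. However, each of its stages is guaranteed to classify only an inverse polynomial fraction of the remaining examples, so the chain is again polynomially long.

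It is natural to ask whether such a chain is necessary. Parallel learning was first studied by Vitter and Lin [VL92]. Long and Servedio [LS13] asked whether halfspaces with margin $\gamma$ can be learned to constant accuracy in time $poly(\log n,\log(1/\gamma))$ with $poly(n,1/\gamma)$ processors. They achieved time $\tilde O(1/\gamma)+O(\log n)$. Acceleration with ball oracles lowers the number of rounds to about $\gamma^{-2/3}$ [CJJS21]; see [KOS26] for recent parallel algorithms. We know of no earlier bound with a smaller exponent. On the negative side, black-box boosting cannot be substantially parallelized [LS13, KL24].

We show that the exponent can be made as small as desired. Throughout, $\eta$ is the noise rate, $0<\epsilon\le 1/2$ is an accuracy parameter, and
$$L=\lceil\log_2(1/(\gamma\epsilon))\rceil,\qquad U=nL/\epsilon .$$

**Theorem 1** *For every integer $1\le k\le\log_2U$, linear threshold functions in $\mathbf R^n$ with margin $\gamma$ can be learned to error $\eta+5\epsilon$, under any distribution and with Massart noise of rate $\eta$, using $U^{O(k)}$ examples and processors and parallel time*
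$$L\cdot\min\{U,\gamma^{-2}\}^{1/k}\cdot(\epsilon^{-1}\log U)^{O(1)} .$$

For fixed $\epsilon$, the two ends of this tradeoff are as follows. Here $0<c\le1$ is any constant.

| Processors | Parallel time |
|---|---|
| $U^{O(1/c)}$ | $L\cdot\min\{U,1/\gamma\}^{c}\cdot(\log U)^{O(1)}$ |
| $U^{O(\log U)}$ | $L\cdot(\log U)^{O(1)}$ |

For instance, threshold functions on the Boolean cube with polynomially bounded integer weights can be learned in time $(\log n)^{O(1)}$ with $n^{O(\log n)}$ processors. Theorem 1 thus answers the question of Long and Servedio if either the processor bound or the time bound is slightly relaxed. We do not obtain both of their bounds at once.

The idea is as follows. Let $Z(x)=w^*\cdot x$ be the target linear function and $y$ the label, and ignore noise. If $|Z|$ has roughly the same size on most examples, least squares finds a hypothesis with constant advantage. The hard case is when a few examples have much larger $|Z|$ than the rest. They need not be outliers in the sense of [BFKV98], since they may look like all the other points until $w^*$ is known.

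What distinguishes $Z$ is that it has the sign of the label, so that
$$y\cdot Z^j\cdot Z^{j+1}=|Z|^{2j+1}.$$
Moments are log-convex, so for some small $j$ the functions $|Z|^j$ and $|Z|^{j+1}$ are well correlated, however sparse they are. Multiplication by the label therefore carries one low-degree polynomial to a function well correlated with another.

We prove a lemma that deals with all such pairs of polynomials at once. If these pairs are spread over the sample, they yield a weak hypothesis. Otherwise, all their correlations can be destroyed by removing a few points. In the second case, the removed points must have carried most of $\mathbf E|Z|^{2j+1}$. This moment starts below $1$ and stays above roughly $\gamma^{2j+1}$, so the second case is rare.

Several ingredients come from earlier work. The procedure behind the lemma is a matrix version of the $p$-norm Perceptron Algorithm [GLS01] and is close to matrix multiplicative weights [AK16]. Dong, Hopkins and Li [DHL19] used the latter to remove outliers in many directions at once. That a ratio of polynomials can imitate the sign function at far lower degree than a single polynomial goes back to Newman [New64]; see also [BRS95]. Our loss function is a smoothed form of the one in [Byl94, DGT19], and withholding confidently classified points under Massart noise appears in [DIK+21].

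### 1.1 The structure of this paper

Section 2 states the removal lemma and gives its algorithm. Section 3 presents the learning algorithm and proves Theorem 1 for noise-free labels. Section 4 supplies the one further fact needed when there is noise. The removal lemma is proved in Section 5.

### 1.2 Notation, definitions, and preliminaries

Examples $x$ are drawn from an unknown distribution on the unit ball of $\mathbf R^n$. There is an unknown unit vector $w^*$ such that $Z(x)=w^*\cdot x$ satisfies $|Z(x)|\ge\gamma$ with probability one. The label $y\in\{-1,1\}$ satisfies
$$\Pr[y\ne\operatorname{sgn}Z(x)\mid x]\le\eta<1/2 .$$
This is *Massart noise*. It is *random classification noise* if equality always holds. We set $\operatorname{sgn}0=1$.

The learner knows $\gamma$ and $\eta$ and must succeed with probability at least $0.99$. The *error* of a hypothesis $h$ is $\Pr[h(x)\ne y]$, and $h$ need not be a linear threshold function. Under random classification noise, error $\eta+5\epsilon$ means that $h$ disagrees with the target with probability at most $5\epsilon/(1-2\eta)$. We assume $1-2\eta>\epsilon$, since otherwise predicting the more frequent label suffices.

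We count arithmetic operations and comparisons on a PRAM. Section 3.3 explains why the bounds also hold, with the usual overhead, for bit operations.

Samples are multisets of labeled examples, and $\mathbf E_T$ denotes the average over a sample $T$. For a symmetric matrix $B$, we write $B^+$ for its pseudo-inverse and $\|B\|_q$ for the $\ell_q$ norm of its eigenvalues.

We use three standard facts.

**Fact A** [GJ95]. Suppose a class of sets is indexed by $P$ real parameters, and membership is decided by a fixed algorithm using at most $t$ arithmetic operations and comparisons. Then the class has VC dimension $O(Pt)$.

**Fact B** [VC71]. For a class of VC dimension $V$, with probability at least $0.99$ a sample of size $poly(V,1/\tau)$ estimates the probabilities of all its sets to within $\tau$.

**Fact C** [Ber84]. The characteristic polynomial of an $N\times N$ matrix can be computed in time $O(\log^2N)$ with $poly(N)$ processors.

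Fact C also gives the pseudo-inverse of a symmetric matrix $\Sigma$. Write its characteristic polynomial as $t^a(c_0+t\,p(t))$ with $c_0\ne0$. Then $G=-p(\Sigma)/c_0$ inverts $\Sigma$ on its range, and $\Sigma^+=G\Sigma G$.

## 2 The Labeled Outlier Removal Lemma

Suppose each example of a sample $T$ has a feature vector $\phi(x)\in\mathbf R^N$ and a value $r\in[-1,1]$. One should think of $r$ as the part of the label that has not yet been explained.

**Lemma 1 (Labeled Outlier Removal Lemma)** *Let $0<\beta,\delta\le1$. Let $q$ be the least even integer with $q\ge\max\{2,\log_2N\}$, and let $J=\lceil5q/\delta^2\rceil$. In at most $J$ iterations, the procedure below returns one of the following.*

*(a) A function $g$ of $x$ with $|g|\le1/\beta$, $\mathbf E_T|g|\le1$ and $\mathbf E_T[rg]\ge\delta$.*

*(b) Weights $\omega(x)\in[0,1]$ with $\mathbf E_T\,\omega\ge1-\beta$ such that, for all linear functions $f,f'$ of $\phi(x)$,*
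$$\big|\mathbf E_T[\omega\,r f f']\big|\le4\delta\sqrt{\mathbf E_T[f^2]\;\mathbf E_T[f'^2]} .$$

The dimension enters only through $\log N$, and only in the number of iterations. In particular, the quality of the weak hypothesis in (a) does not depend on $N$. This is what allows us to use polynomial features.

**The Removal Procedure**

Let $\Sigma=\mathbf E_T[\phi\phi^T]$ and $B=0$. For $t=1,\dots,J$:

1. Let $Q_0(x)=\phi(x)^T(\Sigma^+B)^{q-1}\Sigma^+\phi(x)$ and $Q=Q_0/\mathbf E_T|Q_0|$, with $Q=0$ if the denominator vanishes. Let $\omega_t$ be the indicator of $|Q|\le1/\beta$.
2. If $\mathbf E_T[r\,\omega_tQ]\ge\delta$, return $g=\omega_tQ$.
3. Otherwise add $\mathbf E_T[\omega_t\,r\,\phi\phi^T]$ to $B$.

If all $J$ iterations are completed, return $\omega=(\omega_1+\dots+\omega_J)/J$.

Each iteration removes its own outliers from the whole of $T$. These removals are averaged, so their cost does not grow with $J$. The analysis is deferred to Section 5.

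## 3 The Learning Algorithm

### 3.1 Consecutive moments

We begin with the observation that two consecutive powers of $|Z|$ must be well correlated.

**Lemma 2** *Let $Z$ be a random variable with moments $m_p=\mathbf E|Z|^p$, and suppose that $0<|Z|\le\Lambda\sqrt{m_2}$ always. Then some $j\in\{1,\dots,k\}$ satisfies*
$$\sqrt{m_{2j}\,m_{2j+2}}\le\Lambda^{1/(2k)}\,m_{2j+1}.$$
*Moreover, $|Z|^p\le\Lambda^pm_p$ for every $p\ge2$.*

**Proof.** Jensen's inequality gives $m_p\ge m_2^{p/2}$ for $p\ge 2$, which implies the last statement.

The ratios $\rho_p=m_{p+1}/m_p$ are nondecreasing, by the Cauchy–Schwarz inequality. Also $\rho_2\ge\sqrt{m_2}$ and $\rho_{2k+1}\le\Lambda\sqrt{m_2}$. Hence
$$\prod_{j=1}^k\frac{m_{2j}\,m_{2j+2}}{m_{2j+1}^2}=\prod_{j=1}^k\frac{\rho_{2j+1}}{\rho_{2j}}\le\frac{\rho_{2k+1}}{\rho_2}\le\Lambda ,$$
and one of the factors is at most $\Lambda^{1/k}$. □

### 3.2 Combining greedy updates with the removal of outliers

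Let $\phi(x)$ list the monomials in $x$ of degree at most $k+1$, so that $N\le(n+1)^{k+1}$. Set
$$\theta=1-2\eta-\epsilon,\qquad\beta=\frac{\epsilon}{18k^2L},\qquad\Lambda=\min\Big\{\sqrt{2n/\beta},\ 1/\gamma\Big\}.$$
Let $\delta$ be the largest power of two that is at most $\epsilon/(64\Lambda^{1/(2k)})$, and set
$$\kappa=\frac{\delta^2\beta}{2},\qquad\tau=\frac{\epsilon^2}{16\Lambda^{2k+1}},\qquad R=6k^2L+\Big\lceil\frac{4}{\delta^2\beta\epsilon^2}\Big\rceil+1 .$$

The algorithm works on one sample $S$ of size $m$, to be chosen in Section 3.3. For $T\subseteq S$ write $\mu(T)=|T|/m$. We keep a score $s(x)$ and a set $T$ of examples that are still in play. Let $\operatorname{clip}(s)$ be the point of $[-\theta,\theta]$ nearest to $s$.

**The Learning Algorithm**

Begin with $T=S$ and $s\equiv0$. While $\mu(T)\ge\epsilon$, and for at most $R$ rounds:

1. Let $C=\mathbf E_T[xx^T]$ and $T'=\{x\in T:\ x^TC^+x\le n/\beta\}$.
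2. Run the Removal Procedure on $T'$ with $r=(y-\operatorname{clip}(s))/2$.
3. *(Update round.)* If it returns $g$, then for each $x\in T'$ add to $s(x)$ the number $2\delta\beta g(x)$, rounded toward zero to a multiple of $\kappa$. *Retire* from $T$ all examples with $|s(x)|\ge1/\epsilon$.
4. *(Discard round.)* If it returns $\omega$, replace $T$ by $\{x\in T':\ \omega(x)\ge1/2\}$.

Output the hypothesis $\operatorname{sgn}s(x)$.

Step 1 is a single pass of the outlier removal of [BFKV98]. The examples it sets aside leave $T$ only in a discard round. Since $\mathbf E_T[x^TC^+x]=\operatorname{rank}C\le n$, Markov's inequality gives
$$\mu(T')\ge(1-\beta)\mu(T)\ge\epsilon/2.\tag{1}$$

Noise enters the analysis at only one point, which we now isolate. Let $\xi=y\operatorname{sgn}Z-(1-2\eta)$. Call a run *typical* if
$$\frac1m\sum_{(x,y)\in A}\xi\ \ge\ -\tau\tag{2}$$
holds in every round for every set of the form
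$$A=\{x\in T':\ \omega_t(x)=1,\ |Z(x)|>u\},\qquad u\ge0.\tag{3}$$
When $\eta=0$ we have $\xi=0$, so every run is typical.

We measure the progress of discard rounds by the unnormalized moments
$$M_p(T)=\frac1m\sum_{x\in T}|Z(x)|^p .$$
The algorithm does not know them. They never increase, because $T$ only shrinks.

**Claim 1** *In a typical run, each discard round reduces at least one of $M_2,M_3,M_5,\dots,M_{2k+1}$ by a factor of at least two.*

**Proof.** Let $T''\subseteq T'$ be the set that survives the round. If $M_2(T')\le M_2(T)/2$ we are done, so assume otherwise. Then $\mathbf E_TZ^2\le2\,\mathbf E_{T'}Z^2$. Write $m_p=\mathbf E_{T'}|Z|^p$.

Every $x\in T'$ lies in the range of $C$, so
$$Z(x)^2\le(x^TC^+x)(w^{*T}Cw^*)\le\frac n\beta\,\mathbf E_TZ^2\le\frac{2n}\beta\,m_2 .$$
We also have $Z(x)^2\le1\le m_2/\gamma^2$. Thus Lemma 2 applies on $T'$. Let $j$ be the index it provides, and let $p=2j+1$.

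Both $Z^j$ and $Z^{j+1}$ are linear functions of $\phi(x)$. By Lemma 1(b) and the choice of $\delta$,
$$\mathbf E_{T'}[\omega\cdot2rZ^p]\le8\delta\sqrt{m_{2j}\,m_{2j+2}}\le8\delta\Lambda^{1/(2k)}m_p\le\frac\epsilon8\,m_p.\tag{4}$$
On the other hand, $p$ is odd and $|\operatorname{clip}(s)|\le\theta$, so every example satisfies
$$2rZ^p\ge(y\operatorname{sgn}Z-\theta)|Z|^p=(\epsilon+\xi)|Z|^p.\tag{5}$$

To bound the contribution of $\xi$, note that on $T'$,
$$\omega|Z|^p=\frac1J\sum_{t=1}^J\int_0^{\Lambda^pm_p}\mathbf 1\big[\omega_t=1,\ |Z|^p>v\big]\,dv .$$
Each integrand is the indicator of a set of the form (3). By (1) and (2),
$$\mathbf E_{T'}[\omega\,\xi|Z|^p]\ge-\frac{\tau\Lambda^pm_p}{\mu(T')}\ge-\frac\epsilon8\,m_p.\tag{6}$$

Together, (4), (5) and (6) give $\mathbf E_{T'}[\omega|Z|^p]\le m_p/4$. Since $\omega\ge1/2$ on $T''$, it follows that $M_p(T'')\le M_p(T')/2\le M_p(T)/2$. □

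For update rounds we use the potential
$$\Phi=\mathbf E_S[H(s)-ys],\qquad H(s)=\int_0^s\operatorname{clip}(v)\,dv .$$
The average is over all of $S$, including examples that have left $T$. Initially $\Phi=0$, and discard rounds do not change it.

**Claim 2** *Each update round decreases $\Phi$ by at least $\delta^2\beta\epsilon/2$. At all times $|s|\le1/\epsilon+1$ and $\Phi\ge-2/\epsilon$.*

**Proof.** The derivative of $H(s)-ys$ is $\operatorname{clip}(s)-y=-2r$. It is $1$-Lipschitz in $s$ and at most $2$ in absolute value. Adding $\Delta=2\delta\beta g$ to $s$, with a rounding error of at most $\kappa$, therefore changes $H(s)-ys$ by at most $-2r\Delta+\Delta^2/2+2\kappa$.

By Lemma 1(a), $\mathbf E_{T'}[rg]\ge\delta$ and $\mathbf E_{T'}[g^2]\le1/\beta$. The average change over $T'$ is thus at most
$$-4\delta^2\beta+2\delta^2\beta+\delta^2\beta=-\delta^2\beta ,$$
and the first statement follows from (1).

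A score changes only while its absolute value is below $1/\epsilon$, and then by at most $2\delta\le1$. This gives the bound on $|s|$. The bound on $\Phi$ follows because $H\ge0$. □

**Theorem 2** *A typical run ends with $\mu(T)<\epsilon$, and its hypothesis misclassifies at most an $\eta+4\epsilon$ fraction of $S$.*

**Proof.** As long as $\mu(T)\ge\epsilon$, we have $1\ge M_p(T)\ge\epsilon\gamma^p\ge2^{-pL}$. By Claim 1, and allowing for the final round, the number of discard rounds is at most
$$\big(2+3+5+\dots+(2k+1)\big)L+1=\big((k+1)^2+1\big)L+1\le6k^2L .$$
By Claim 2 there are at most $4/(\delta^2\beta\epsilon^2)$ update rounds. The total is less than $R$, so the run ends with $\mu(T)<\epsilon$.

A discard round removes at most a $\beta$ fraction of $T$ through Step 1. Since $\mathbf E_{T'}[1-\omega]\le\beta$, it removes at most a further $2\beta$ fraction in Step 4. The total discarded mass is therefore at most $3\beta\cdot6k^2L=\epsilon$. So all but a $2\epsilon$ fraction of $S$ is retired.

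Retired examples have $1\le\epsilon|s|\le1+\epsilon$, and the others have $\epsilon|s|<1$. Hence
$$\mathbf E_S\big|\,1-\epsilon|s|\,\big|\le3\epsilon .$$
Now $\Phi\le0$ and $H(s)\ge\theta|s|-1/2$, so
$$\mathbf E_S\big[\epsilon|s|\,(\theta-y\operatorname{sgn}s)\big]\le\epsilon/2 .$$
Since $|\theta-y\operatorname{sgn}s|\le2$, these two inequalities give $\theta-\mathbf E_S[y\operatorname{sgn}s]\le6.5\epsilon$. The fraction of mistakes is
$$\frac{1-\mathbf E_S[y\operatorname{sgn}s]}2\le\frac{1-\theta+6.5\epsilon}2\le\eta+4\epsilon.\qquad\square$$

### 3.3 Achieving PAC learning in parallel

We first count iterations. We have $1/\delta\le128\Lambda^{1/(2k)}/\epsilon$ and $q=O(k\log(2n))$. The Removal Procedure therefore performs a total of at most
$$RJ=O\Big(\frac{q}{\delta^4\beta\epsilon^2}\Big)=O\big(k^3\epsilon^{-7}L\,\Lambda^{2/k}\log(2n)\big)\tag{7}$$
iterations. Since $\Lambda^2=\min\{36k^2U,\gamma^{-2}\}$, we have
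$$\Lambda^{2/k}\le36\min\{U,\gamma^{-2}\}^{1/k}.\tag{8}$$
None of these bounds depends on $m$.

Next we extend the hypothesis to new points. The *record* of a run lists, for each round, the matrix $C^+$, the quadratic forms $Q$, and whether the round was an update or a discard. Given a record and any $x\in\mathbf R^n$, we can replay the run on $x$. That is, we decide in each round whether $x$ belongs to $T$ and to $T'$, evaluate each $\omega_t(x)$, and compute $s(x)$. The replay uses no label, and on $S$ it agrees with the actual run. This defines the hypothesis $\operatorname{sgn}s(x)$, and also the sets (3), on all of $\mathbf R^n$.

A record consists of $U^{O(k)}$ real numbers. A replay takes $U^{O(k)}$ arithmetic operations and comparisons, with rounding done by binary search. Consider the following sets of labeled examples, where the record is arbitrary and $A$ ranges over the sets (3):
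$$\{\operatorname{sgn}s(x)\ne y\},\qquad\{x\in A\},\qquad\{x\in A,\ y\ne\operatorname{sgn}Z(x)\}.\tag{9}$$
They form a class that does not depend on the sample, and by Fact A its VC dimension is $U^{O(k)}$. Also $1/\tau=U^{O(k)}$.

By Fact B we can choose $m=U^{O(k)}$ so that, with probability at least $0.99$, the sample estimates the probability of every set in (9) to within $\tau/4$. Call such a sample *representative*. By Theorem 2, a typical run on a representative sample outputs a hypothesis of error at most $\eta+5\epsilon$.

Each iteration of the Removal Procedure, and each of the other steps of a round, consists of sums over the sample, comparisons, and products and pseudo-inverses of matrices of order at most $N$. By Fact C it takes time $(\log U)^{O(1)}$ on $U^{O(k)}$ processors. With (7) and (8), this gives the time bound of Theorem 1. The theorem is now proved for $\eta=0$.

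**Remark.** Suppose the coordinates of the examples, $\eta$ and $\epsilon$ are given as $b$-bit binary fractions. The numbers in the algorithm do not grow from one iteration to the next. Every matrix is computed afresh from the examples, some subsets of $S$, and the scores, and the scores are bounded multiples of $\kappa$. Exact rational arithmetic therefore needs numbers of only $b\,U^{O(k)}$ bits. The bounds then hold for bit operations, with the processor count multiplied by $poly(b)$ and the time by $polylog(b)$.

## 4 Learning with Noise

The algorithm and its analysis already allow $\eta>0$. It remains to verify condition (2).

**Lemma 3** *Every run on a representative sample is typical.*

**Proof.** Let $F$ be the event $y\ne\operatorname{sgn}Z(x)$, so that $\xi=2(\eta-\mathbf 1_F)$. For any fixed record, membership in a set $A$ of the form (3) depends only on $x$. The definition of Massart noise then gives $\Pr[A\cap F]\le\eta\Pr[A]$.

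A representative sample estimates both probabilities to within $\tau/4$. It does so for all records at once, including the one produced by the run. Hence
$$\frac1m\sum_{(x,y)\in S\cap A}\xi=2\big(\eta\,\mu(S\cap A)-\mu(S\cap A\cap F)\big)\ge2\big(\eta\Pr[A]-\Pr[A\cap F]\big)-\tau\ge-\tau.\qquad\square$$

This completes the proof of Theorem 1.

If $\eta$ is unknown, one can run the algorithm in parallel for every multiple of $\epsilon$ below $1/2$. Choosing on a fresh sample among the resulting hypotheses and the two constant ones gives error $\eta+O(\epsilon)$.

## 5 Proof of Lemma 1

In every iteration $\mathbf E_T|Q|\le1$. A function $g$ returned in Step 2 therefore satisfies (a). Markov's inequality also gives $\mathbf E_T\,\omega_t\ge1-\beta$, and the same then holds for $\omega$. It remains to prove the inequality in (b) when all $J$ iterations are completed.

Restrict to the span of the vectors $\phi(x)$, $x\in T$, and replace $\phi$ by $\Sigma^{-1/2}\phi$. This replaces $B$ by $\Sigma^{-1/2}B\Sigma^{-1/2}$ and leaves the values of $Q_0$ on $T$ unchanged. We may thus assume that
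$$\mathbf E_T[\phi\phi^T]=I,\qquad Q_0=\phi^TB^{q-1}\phi ,$$
in dimension at most $N$. Note that $N^{1/q}\le2$.

Fix an iteration. Let $D=\mathbf E_T[\omega_t\,r\,\phi\phi^T]$ be the matrix added to $B$, and let $a=\|B\|_q$ be the norm before the addition. Since $|\omega_tr|\le1$, we have $-I\preceq D\preceq I$, and so
$$\|D\|_q\le2.\tag{10}$$

Let $B$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $v_i$. Then $Q_0=\sum_i\lambda_i^{q-1}(v_i\cdot\phi)^2$, and each square has average one. By Hölder's inequality,
$$\mathbf E_T|Q_0|\le\sum_i|\lambda_i|^{q-1}\le N^{1/q}a^{q-1}\le2a^{q-1}.$$
The test in Step 2 failed, so
$$\operatorname{Tr}(B^{q-1}D)=\mathbf E_T[r\,\omega_tQ_0]\le\delta\,\mathbf E_T|Q_0|\le2\delta a^{q-1}.\tag{11}$$

We consider two cases.

**Case (i):** $a<4q/\delta$. By (10), $\|B+D\|_q\le4q/\delta+2\le5q/\delta$.

**Case (ii):** $a\ge4q/\delta$. Since $q$ is even, $\|B+D\|_q^q=\operatorname{Tr}(B+D)^q$. Expand this trace into products of $q$ factors. The products with exactly one factor $D$ contribute $q\operatorname{Tr}(B^{q-1}D)$. By Hölder's inequality for Schatten norms and (10), a product with $i$ factors $D$ has trace at most $2^ia^{q-i}$. Using (11) and $2q/a\le1$, we obtain
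$$\begin{aligned}
\|B+D\|_q^q&\le a^q\Big(1+\frac{2q\delta}a+\sum_{i\ge2}\frac{(2q/a)^i}{i!}\Big)\\
&\le a^q\Big(1+\frac{2q\delta}a+\frac{4q^2}{a^2}\Big)\\
&\le a^q\Big(1+\frac{3q\delta}a\Big)\ \le\ (a+3\delta)^q .
\end{aligned}$$

By induction, $\|B\|_q\le5q/\delta+3\delta t$ after $t$ iterations. For $t=J$ this is at most $4\delta J$. The matrix $B/J=\mathbf E_T[\omega\,r\,\phi\phi^T]$ therefore has operator norm at most $4\delta$.

Finally, let $f=v\cdot\phi$ and $f'=v'\cdot\phi$. Then $\mathbf E_T[f^2]=|v|^2$ and $\mathbf E_T[f'^2]=|v'|^2$, and
$$\big|\mathbf E_T[\omega\,rff']\big|=|v^T(B/J)v'|\le4\delta\,|v|\,|v'| ,$$
as required. □

## 6 Discussion and Open Problems

We have shown that learning a linear threshold function, with or without Massart noise, does not require a number of sequential steps that grows like any fixed power of $n$ or of $1/\gamma$, apart from the factor $\log(1/\gamma)$. The algorithm uses two freedoms that a linear programming solver lacks: it abandons a few examples, and its hypothesis is not linear. It therefore gives no parallel algorithm for linear programming. The conversion to a linear hypothesis described in [BFKV98] solves a linear program, and we do not know whether proper learning can be made equally fast.

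The main open question is whether polylogarithmic time and polynomially many processors can be achieved together. Our tradeoff comes entirely from Lemma 2, where features of degree $k+1$ lose a factor $\Lambda^{1/(2k)}$ in correlation. Lemma 1 applies to arbitrary features, so a smaller family adapted to the distribution might remove this loss.

A second question concerns the factor $L$. For arbitrary threshold functions on $\{0,1\}^n$ it can be of order $n\log n$. Can these functions be learned in parallel time $n^{o(1)}$ with a moderate number of processors, or must exponentially large weights be uncovered one scale at a time?

## References

[AK16] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63(2), 2016.

[Ber84] S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. *Information Processing Letters*, 18(3):147–150, 1984.

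[BFKV98] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

[BRS95] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2):191–202, 1995.

[Byl94] T. Bylander. Learning linear threshold functions in the presence of classification noise. In *Proceedings of COLT*, pages 340–347, 1994.

[CJJS21] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. In *Proceedings of COLT*, 2021.

[DGT19] I. Diakonikolas, T. Gouleakis, and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. In *Proceedings of NeurIPS*, 2019.

[DHL19] Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *Proceedings of NeurIPS*, 2019.

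[DIK+21] I. Diakonikolas, R. Impagliazzo, D. M. Kane, R. Lei, J. Sorrell, and C. Tzamos. Boosting in the presence of Massart noise. In *Proceedings of COLT*, 2021.

[GJ95] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[GLS01] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.

[KL24] A. Karbasi and K. G. Larsen. The impossibility of parallelizing boosting. In *Proceedings of ALT*, 2024.

[KOS26] I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

[LS13] P. M. Long and R. A. Servedio. Algorithms and hardness results for parallel large margin learning. *Journal of Machine Learning Research*, 14, 2013.

[LS14] Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *Proceedings of FOCS*, 2014.

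[New64] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14, 1964.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.

[VL92] J. S. Vitter and J.-H. Lin. Learning in parallel. *Information and Computation*, 96(2):179–202, 1992.
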